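# Learning With Many Classes: Minimax Rates Under the One-vs-All and One-vs-One Margin Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-vs-all plug-in classifiers achieve fast rates that are free of the number of classes when the gap between the two most probable labels satisfies Tsybakov's margin assumption. We show that no classifier keeps this property if the margin is assumed one class at a time or one pair of classes at a time. For both assumptions we prove minimax lower bounds for every sample size and every number of classes. For Hölder smoothness at most two, a single one-vs-all plug-in classifier matches these bounds up to constants, even with drifting training data. The minimax risk grows polynomially in the number of classes and then levels off at a new rate. This limiting rate can be fast under the first assumption, but is always slower than $n^{-1/2}$ under the second.

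## 1 Introduction

Plug-in classifiers can learn from low-noise data at rates faster than $n^{-1/2}$, known as fast rates. Audibert and Tsybakov [1] established this for two classes. With Hölder smoothness $\beta$, dimension $d$ and margin exponent $\alpha$, their excess risk is of order $n^{-\beta(1+\alpha)/(2\beta+d)}$, which they proved optimal for $\alpha\beta\le d$. Dinh, Ho, Cuong, Nguyen and Nguyen [4] extended the upper bound to $m$ classes by the one-vs-all method. They also treated mixing and drifting data, and pointed out that their rates do not involve $m$. Puchkin and Spokoiny [8] later gave bounds explicit in $m$ for nearest neighbor rules with $\beta\le1$, the best of which replaces $n$ by $n/\log m$. For estimating the class probabilities in cross-entropy loss, Bos and Schmidt-Hieber [3] obtained bounds polynomial in $m$.

The rates in [4, 8] rest on a margin assumption that constrains all classes at once. Two other multiclass versions of the binary assumption are equally natural. The *one-vs-all* version asks that each given class is rarely just below the best class. It is implied by the assumption of [4]. The *one-vs-one* version asks that each given pair of classes is rarely in a near tie, as is assumed for pairs of arms in contextual bandits [2]. For fixed $m$, the choice affects only constants. A union bound suggests that these constants grow like $m$ and $m^2$, until the margin stops helping altogether.

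In this paper, we find the true dependence on $m$, which differs from both the class-free rate and the union bound. For example, take $d=4$, $\beta=1$ and $\alpha=3$. The rate of [4] is $n^{-2/3}$, and the rate without any margin is $n^{-1/6}$. We prove that the minimax rates under the one-vs-all and one-vs-one assumptions are, respectively,
$$\min\{(m/n)^{2/3},\ n^{-14/27}\}\qquad\text{and}\qquad\min\{m^{5/3}n^{-2/3},\ mn^{-6/11},\ n^{-2/11}\}.$$
Our lower bounds hold whenever $0<\alpha\beta<d$. For $\beta\le2$ they are attained, without logarithmic loss, by one classifier that knows neither $\alpha$ nor which assumption holds. We are not aware of earlier minimax results in $(n,m)$ under either assumption.

The exponents come from two opposing effects. More classes can create more near ties. However, smooth probabilities that sum to one must then be small, and small probabilities are estimated more accurately.

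Several of our tools come from earlier work. The lower bounds end with the hypercube argument of [1]. In the one-vs-one case, we distribute the labels by nesting the polynomial set systems of Kautz and Singleton [5] and Nisan and Wigderson [6]. That a nonnegative function can be estimated faster where it is small was shown for densities by Patschkowski and Rohde [7]. The underlying flatness property, and the special role of $\beta\le2$, are studied by Ray and Schmidt-Hieber [9].

## 2 Preliminaries

### 2.1 Settings

The test pair $(X,Y)\in\mathbb R^d\times\{1,\dots,m\}$ has distribution $\mathbf P$, and $\eta_j(x)=\mathbf P(Y=j\mid X=x)$. We take $(\eta_j(x))_j$ to be a probability vector for every $x\in\mathbb R^d$. Let $\eta_{(1)}\ge\eta_{(2)}$ be its two largest entries, let $f^*$ be a Bayes classifier, and put $\Delta_j=\eta_{(1)}-\eta_j$. The excess risk of a trained classifier is $\mathcal E(\hat f_n)=\mathbf E\,\Delta_{\hat f_n(X)}(X)$.

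We use the smoothness and density assumptions of [1, 4].

* Each $\eta_j$ is in the Hölder class $\Sigma(\beta,L)$. That is, it differs at $y$ by at most $L\|y-x\|^\beta$ from its Taylor polynomial at $x$ of degree $\lceil\beta\rceil-1$.
* The marginal $\mathbf P_X$ is supported on a compact subset $A$ of a fixed compact set $\mathcal C$, where its density lies in $[\mu_{\min},\mu_{\max}]$. The set $A$ fills at least a fraction $c_0$ of every ball centered in $A$ with radius at most $r_0$.

In particular, the cube $Q(x,h)=x+[-h,h]^d$ has probability of order $h^d$ for $x\in A$ and $h\le1$.

The training pairs $(X_i,Y_i)$, $i\le n$, are independent, with $X_i\sim\mathbf P_X$ and $\Pr(Y_i=j\mid X_i)=\eta^i_j(X_i)$. We assume
$$\sum_{i\le n}\max_j\|\eta_j^i-\eta_j\|_\infty\le C_*\sqrt n. \tag{1}$$
This covers iid data and the drift of order $i^{-(\beta+d)/(2\beta+d)}$ considered in [4].

Throughout, $0<\alpha\beta<d$, and we write
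$$\kappa=d/\beta,\qquad D=\kappa+2,\qquad a=1+\alpha,\qquad b=D-a>1,\qquad \sigma(G)=(G/n)^{1/D}.$$
The rate of [1, 4] is then $n^{-a/D}$. The positive constants $c,C$, and those implicit in $\asymp$, never depend on $n$, $m$ or $\mathbf P$.

**Proposition 1.** *Let $u=\min\{\beta,2\}$. Then $\eta_j(y)\le2\eta_j(x)+C\|x-y\|^u$ for all $j,x,y$.*

*Proof.* We have $\eta_j(x+z)+\eta_j(x-z)\le2\eta_j(x)+C\|z\|^u$. For $\beta\le2$, this is because the linear Taylor terms cancel. For $\beta>2$, the Taylor polynomial at any point is bounded by $1+L$ on the unit ball around that point, so the second derivatives are bounded. Now use $\eta_j(x-z)\ge0$. ∎

### 2.2 Margin Assumptions for Many Classes

The assumption of [4] is
$$\mathbf P_X(\eta_{(1)}-\eta_{(2)}\le t)\le C_0t^\alpha\quad\text{for all }t>0. \tag{2}$$
We study two alternatives. For $m=2$, both are the assumption of [1], up to the value of $C_0$.

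**Assumption 1 (One-vs-All Margin).** $\mathbf P_X(0<\Delta_j\le t)\le C_0t^\alpha$ for all $j$ and $t>0$.

**Assumption 2 (One-vs-One Margin).** $\mathbf P_X(0<|\eta_j-\eta_l|\le t)\le C_0t^\alpha$ for all $j\ne l$ and $t>0$.

For $r=1,2$, let $\mathcal R_r(n,m)=\inf_{\hat f_n}\sup\mathcal E(\hat f_n)$, where the supremum is over the models of Section 2.1 that satisfy Assumption $r$. For the lower bounds we take $\mathcal C\supseteq[0,1]^d$. We also take $c_0,r_0,\mu_{\min}$ small enough and $\mu_{\max},C_0$ large enough, in terms of $d,\beta,\alpha,L$ only.

Two probability levels will be important:
$$H_r=n^{-\alpha/(D(\kappa+r)-\alpha)},\qquad r=1,2.$$
They are chosen so that
$$\sigma(H)^\alpha\le H^{\kappa+r}\ \text{ for }H\ge H_r,\quad\text{with equality at }H=H_r. \tag{3}$$

## 3 A One-vs-All Plug-in Classifier With Class-Dependent Bandwidths

Put
$$h_0=n^{-1/(2\beta+d)},\qquad G_0=\max\{h_0^u,\ n^{-\kappa/2},\ 1/m\},\qquad B=\sigma(G_0)\log^2(1/G_0).$$
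Let $N_j(x)$ count the odd indices $i$ with $X_i\in Q(x,h_0)$ and $Y_i=j$. The estimated level and the bandwidth of class $j$ at $x$ are
$$\hat G_j=\min\Big\{1,\ G_0+\frac{N_j(x)}{nh_0^d}\Big\},\qquad \hat h_j=(\hat G_j/n)^{1/(2\beta+d)}.$$
Fit a polynomial of degree $\lceil\beta\rceil-1$ by least squares to the responses $\mathbf 1_{\{Y_i=j\}}$, using the even indices with $X_i\in Q(x,\hat h_j)$. Let $\hat\eta_j(x)$ be its value at $x$, or $0$ if the fit is not unique. The classifier is
$$\hat f_n(x)=\arg\max_j\big(\hat\eta_j(x)+B\,\mathbf 1_{\{j=1\}}\big).$$
The small bonus $B$ supplies a default label where almost all classes are tied.

We record that the floor $G_0$ lies well below the levels $H_r$. Suppose that $\beta\le2$, or that $r=2$ and $\alpha\beta\le4$. For each fixed $\gamma>1$, there is $\epsilon_0>0$ such that
$$G_0\le\max\{m^{-1/\gamma},H_r\}^{1+\epsilon_0}. \tag{4}$$
Indeed, $D(\kappa+r)-\alpha>D\kappa+2$, so the exponent of $1/n$ in $H_r$ is less than $\min\{1/D,\kappa/2\}$. For $r=2$ it is also less than $\alpha/(2D)$, which is at most $2/(\beta D)$ when $\alpha\beta\le4$.

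## 4 Learning Under the One-vs-All Margin Assumption

We first state four lemmas, which are proved in Section 7. The first shows that the error of each estimator scales with the probability of its own class.

**Lemma 1.** *Let $n$ be large, $x\in A$, and $s_j=\sigma(\eta_j(x)+G_0)$. There is an event $\Omega_x$ of probability at least $1-C/n$ such that:*

*(a) $\Pr(\Omega_x,\ |\hat\eta_j(x)-\eta_j(x)|\ge ts_j)\le Ce^{-ct}$ for all $j$ and $t>0$;*

*(b) on $\Omega_x$, $|\hat\eta_j(x)-\eta_j(x)|\le Cs_j\log n$ for all $j$.*

The second lemma gives the lower bound. Its hard distributions have about $H^{-b}$ classes that compete at probability level $H$.

**Lemma 2.** *There is a constant $C_1$ such that $\mathcal R_1(n,m)\ge cH^{-b}\sigma(H)^a$ whenever $H_1\le H\le1$ and $m\ge C_1H^{-b}$. Moreover, $\mathcal R_r(n,m)\ge cn^{-a/D}$ for $r=1,2$ and all $m\ge2$.*

To show that no distribution has more competition, we count near ties level by level. Define
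$$A_G=\{x\in A:G/2<\eta_{(1)}(x)\le G\},\qquad M(G,t)=\sum_j\mathbf P_X\big(A_G\cap\{0<\Delta_j\le t\}\big).$$
All bounds on $M(G,t)$ below are for $32/m\le G\le2$ and $0<t\le G/4$.

**Lemma 3.** *If Assumption 1 holds and $\beta\le2$, then $M(G,t)\le CG^{-b}t^\alpha$.*

The last lemma converts such counts into a risk bound.

**Lemma 4.** *Fix $\theta\ge1$ and $\epsilon_0>0$. Let $H\le1$ satisfy $G_0\le H^{1+\epsilon_0}$, let $K\ge1/H$, and put $\delta=\sigma(H)$. Suppose that $M(G,t)\le CK(H/G)^\theta t^\alpha$ and that one of the following holds.*

*(i) $\sum_j\mathbf P_X(0<\Delta_j\le t)\le CKt^\alpha$ for all $t>0$.*

*(ii) $H\le n^{-\epsilon_0}$ and $\mathbf P_X(W)\le CK\delta^\alpha$, where*
$$W=A\cap\{\eta_{(1)}\le32H\}\cap\{0<\Delta_j\le\delta\text{ for some }j\}\cap\{\eta_{(1)}\ge2/m\text{ or }\Delta_1>0\}.$$
*Then the classifier of Section 3 satisfies $\mathcal E(\hat f_n)\le C'K\delta^a$.*

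Together these lemmas determine the minimax rate.

**Theorem 1.** *For all $n,m\ge2$,*
$$\mathcal R_1(n,m)\ge c\min\Big\{m^{1-\frac a{bD}}\,n^{-\frac aD},\ \ n^{-\frac{\kappa+1+\alpha^2}{D(\kappa+1)-\alpha}}\Big\}.$$
*If $\beta\le2$, the classifier of Section 3 attains this bound up to a constant factor.*

*Proof.* Let $H=\max\{m^{-1/b},H_1\}$. The minimum equals $H^{-b}\sigma(H)^a$. If $m\ge C_1$, apply Lemma 2 at the level $\max\{(C_1/m)^{1/b},H_1\}\asymp H$. If $m<C_1$, use its second statement.

For the upper bound, use (4) and Lemmas 3 and 4 with $K=H^{-b}$ and $\theta=b$. If $H=m^{-1/b}$, then $K=m$ and (i) holds. If $H=H_1$, then $K\delta^\alpha=H^\alpha$ by (3). At each point of $W$, the inequality $0<\Delta_j\le32H$ holds for at least half of the labels or for label $1$. Hence $\mathbf P_X(W)\le3C_0(32H)^\alpha$, which gives (ii). ∎

Since $a<bD$, the power of $m$ is positive. Thus the class-free rate of [4] does not survive the weakening of (2) to Assumption 1. For $\beta\le2$, a fast rate holds uniformly in $m$ exactly when $\alpha(2\alpha+1)>\kappa(\kappa+1)$.

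## 5 Learning Under the One-vs-One Margin Assumption

Under Assumption 2, every pair of labels can have its own region of near ties. The difficulty is to make many pairs compete somewhere while no pair is close too often at any scale.

Let $\gamma=\min\{b,D/2\}>1$. Note that $\gamma<D/2$ exactly when $\alpha\beta>d/2$, which is the range where the binary rate is fast. The following lemmas are also proved in Section 7.

**Lemma 5.** *There is a constant $C_2$ such that, whenever $H_2\le H\le1$ and $m\ge C_2H^{-\gamma}$,*
$$\mathcal R_2(n,m)\ge c\min\{mH^{-\gamma},H^{-D}\}\,\sigma(H)^a.$$

**Lemma 6.** *Under Assumption 2, $M(G,t)\le CG^{-D}t^\alpha$. If $\beta\le2$, then also $M(G,t)\le CmG^{-b}t^\alpha$.*

**Lemma 7.** *Suppose that Assumption 2 holds, $\beta\le2$, $\alpha>\kappa/2$, $H=H_2$ and $m\ge H^{-b}$. Then the set $W$ of Lemma 4 satisfies $\mathbf P_X(W)\le CmH^a$.*

Combining them with Lemma 4 gives a rate with up to three phases.

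**Theorem 2.** *For all $n,m\ge2$,*
$$\mathcal R_2(n,m)\ge c\min\Big\{m^{2-\frac a{\gamma D}}\,n^{-\frac aD},\ \ m\,n^{-\frac{D+\alpha(D-\gamma)}{D^2-\alpha}},\ \ n^{-\frac D{D^2-\alpha}}\Big\}.$$
*If $\beta\le2$, the classifier of Section 3 attains this bound up to a constant factor. If $\beta>2$ and $\alpha\beta\le4$, it does so provided that $\alpha\beta\le d/2$ or $m\ge H_2^{\gamma-D}$.*

*Proof.* Let $H=\max\{m^{-1/\gamma},H_2\}$ and $K=\min\{mH^{-\gamma},H^{-D}\}$. The minimum equals $K\sigma(H)^a$. Its three terms are active, in order, on the ranges
$$m\le H_2^{-\gamma},\qquad H_2^{-\gamma}<m<H_2^{\gamma-D},\qquad m\ge H_2^{\gamma-D}.$$
The lower bound follows from Lemmas 5 and 2 as in Theorem 1.

For the upper bound we use (4) and Lemma 4. If $K=H^{-D}$, apply the first part of Lemma 6 with $\theta=D$. This covers the third range and the whole case $\gamma=D/2$. Otherwise $K=mH^{-b}$, and we apply the second part with $\theta=b$.

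In the first range, $K=m^2$, so (i) holds. In the second range, $K\delta^\alpha=mH^a$ by (3), so Lemma 7 gives (ii). In the third range, $K\delta^\alpha=1$, so (ii) is trivial. ∎

Because $D^2-2D=D\kappa>\alpha$, the last exponent lies strictly between $1/D$ and $1/2$. Hence no classifier has a fast rate uniformly in $m$ under Assumption 2. For $\beta\le2$, the assumption still improves polynomially on the margin-free rate $n^{-1/D}$, however many classes there are.

## 6 Remarks

Our lower bounds use iid data, so they also apply to the mixing and drifting models of [4].

The exclusion of exact ties in Assumption 2 is unavoidable. At every point, at least half of the classes have probability at most $2/m$. So for $m\ge4$, some pair is within $2/m$ with probability bounded below, and a version that counted ties would force $m\le C$.

Under (2), the classifier of Section 3 has excess risk at most $Cn^{-a/D}$, so the constant is free of $m$ as well as the exponent. To see this, let $\delta_0=n^{-1/D}$ and $G_j=\eta_j(x)+G_0$, so that $s_j=G_j^{1/D}\delta_0$. By Lemma 1(b), classes with $G_j\le(\log n)^{-D}$ have error at most $C\delta_0$. The other $G_j$ sum to at most $2$, since either $G_0=1/m$ or $G_0\le n^{-c}\le\eta_j(x)$. Summing Lemma 1(a) over them shows that, on $\Omega_x$, the largest error exceeds $t\delta_0$ with probability at most $Ce^{-ct}$. As $B\le C\delta_0$, the expected loss at $x$ is at most $C\delta_0\exp(-c(\eta_{(1)}-\eta_{(2)})/\delta_0)+C/n$. By (2), this integrates to at most $C\delta_0^a$.

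For $\beta>2$, we have proved sharpness only in the cases listed in Theorem 2. Proposition 1 is weaker there, and the true rates in the other cases may be slower than our lower bounds. We do not treat $\alpha\beta\ge d$ or upper bounds for mixing data.

## 7 Technical Proofs

### 7.1 Proof of Lemma 1

Since $G_0\ge\max\{n^{-1/D},n^{-\kappa/2}\}$, we have
$$n^{-1/2}\le\sigma(G)\le n^{-1/D^2}G\qquad\text{for }G\ge G_0. \tag{5}$$

*The bandwidths.* Let $\mu_j=\mathbf EN_j(x)$ and $T=nh_0^dG_0\ge n^{1/D}$. By (1) and Proposition 1, used in both directions,
$$\mu_j+T\asymp nh_0^d(\eta_j(x)+G_0).$$
With $z=8(\mu_j+T)$, Chernoff's bound gives $\Pr(N_j\ge z)\le(e\mu_j/z)^z\le\mu_je^{-T}$. If $\mu_j\ge T$, it also gives $\Pr(N_j\le\mu_j/2)\le\mu_je^{-T/8}$. Since $\sum_j\mu_j\le n$, with probability at least $1-C/n$ we have $\hat G_j\asymp\eta_j(x)+G_0$ for all $j$. We condition on odd-indexed data with this property.

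*The design.* Fix $j$, and write $h=\hat h_j\le h_0$ and $s=h^\beta=\sigma(\hat G_j)\asymp s_j$. Then $nh^d=\hat G_j/s^2\ge n^{1/D}$. Let $U_i$ be the vector of monomials of degree less than $\beta$ in $(X_i-x)/h$, multiplied by $\mathbf 1_{\{X_i\in Q(x,h)\}}$. All sums below are over even $i$.

The expectation of $(nh^d)^{-1}\sum_iU_iU_i^\top$ has bounded entries. Its smallest eigenvalue is bounded below, uniformly over $x\in A$ and small $h$ [1, Eq. (6.2)]. By Bernstein's inequality, the random matrix has both properties except with probability $Ce^{-cnh^d}$. There are at most $n+1$ distinct bandwidths, so both properties hold for all $j$ with probability at least $1-C/n$. Least squares reproduces the Taylor polynomial of $\eta_j$, so on this event
$$|\hat\eta_j(x)-\eta_j(x)|\le Cs+\frac{C\|V_j\|}{nh^d},\qquad V_j=\sum_iU_i\big(\mathbf 1_{\{Y_i=j\}}-\eta_j(X_i)\big).$$

*The noise.* By (1) and (5), $\|\mathbf EV_j\|\le Cnh^ds$. Each coordinate $Z$ of $V_j-\mathbf EV_j$ is a sum of independent centered terms bounded by $2$. Its variance is at most
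$$w_j=\sum_i\int_{Q(x,h)}(\eta_j^i+\eta_j)\,d\mathbf P_X\le Cnh^d\hat G_j,$$
and $\sum_jw_j\le2n$. Take $\lambda=s/\hat G_j$, which is at most $1/2$ by (5). Then $\lambda nh^ds=1$ and $\lambda^2w_j\le C$. Therefore
$$\mathbf E\cosh(\lambda Z)-1\le e^{\lambda^2w_j}-1\le C\min\{1,w_j\}.$$
Markov's inequality gives $\Pr(|Z|\ge t\,nh^ds)\le C\min\{1,w_j\}e^{-t}$ for $t\ge1$. This proves (a). At $t=2\log n$, these probabilities sum over $j$ to at most $C/n$. Removing the corresponding events proves (b). ∎

### 7.2 Proof of Lemma 2

We give a construction that serves for both assumptions. Let $r\in\{1,2\}$, $H_r\le H\le1$ and $\delta=\sigma(H)$. Fix an integer $k\ge\max\{2,2/(\kappa-\alpha)\}$.

*The cubes.* The *core* of a cube is the closed concentric cube with half the side. Given reals $n_0,\dots,n_{k+1}\ge1$, cut $[0,1]^d$ into $\lceil n_0^{1/d}\rceil^d$ equal cubes, which form generation $0$. Obtain generation $i$ by cutting every core of generation $i-1$ into $\lceil n_i^{1/d}\rceil^d$ equal cubes. A cube of generation $i$ has volume $v_i\asymp(n_0\cdots n_i)^{-1}$. We always choose
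$$n_0\asymp H^{-\kappa},\qquad n_1,\dots,n_k\asymp H^{-r/k},\qquad n_{k+1}=\max\{1,v_k\delta^{-\kappa}\}.$$
By (3), $v_k\asymp H^{\kappa+r}\ge\delta^\alpha\ge\delta^\kappa$. Let $t_i=v_i^{1/\kappa}$, the $\beta$th power of the side length. Then $t_0\asymp H$ and $t_{k+1}\asymp\delta$. For $1\le i\le k$,
$$v_{i-1}\le CH^{-2/k}v_i^{1-\alpha/\kappa}\,t_i^\alpha\le CH^{\kappa-\alpha-2/k}\,t_i^\alpha\le Ct_i^\alpha. \tag{6}$$

*The marginal.* Let $A$ be the union of the cores of generation $k+1$, and let $\mathbf P_X$ be uniform on $A$. The volume of $A$ is $2^{-d(k+2)}$, and $A$ fills at least this fraction of each cube of each generation.

To check regularity, take $x\in A$ and $h\le1$. Then $x$ lies in a cube of side at least $h/2$ that is either contained in $A$ or tiled by cubes of one generation with side at most $h$. Hence $A\cap Q(x,2h)$ has volume at least $ch^d$, as required.

*The labels.* We will assign a label set $S_Q$ to each cube of generations $0,\dots,k$, subject to three rules:

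* a child's set is contained in its parent's set;
* $|S_Q|\le C/H$ in generation $0$;
* $|S_Q|\in\{0,2\}$ in generation $k$.

Call a cube of generation $k$ with two labels a *contest*. In each contest, mark a number of children of order $\delta^{\alpha-\kappa}$. This is possible because $v_k\ge c\delta^\alpha$, and the marked children have total volume of order $\delta^\alpha$. For each marked cube $Q$, choose one label $\omega_Q$ from its contest and set $S_Q=\{\omega_Q\}$. The other cubes of generation $k+1$ get the empty set.

Let $\phi_Q$ be the rescaling to $Q$ of a fixed smooth function with values in $[0,1]$, equal to $1$ on the core and supported inside the cube. Define
$$g_j=\sum_{i=0}^{k+1}t_i\sum_{\substack{Q\text{ of generation }i\\ j\in S_Q}}\phi_Q,\qquad \eta_j=\epsilon g_j+\frac1m\Big(1-\epsilon\sum_lg_l\Big).$$
Bumps of one generation have disjoint supports, so $g_j\in\Sigma(\beta,C)$. Also $\sum_lg_l\le(C/H)(k+2)t_0\le C$. Thus, for a small constant $\epsilon$, the $\eta_j$ form a probability vector and lie in $\Sigma(\beta,L)$. Note that $\eta_j-\eta_l=\epsilon(g_j-g_l)$.

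A point $x\in A$ lies in the cores of a chain of cubes $Q_0\supset\dots\supset Q_{k+1}$, and $g_j(x)=\sum_{i:\,j\in S_{Q_i}}t_i$. Since the label sets are nested,
$$j\in S_{Q_i},\ l\notin S_{Q_i}\quad\Longrightarrow\quad\eta_j(x)-\eta_l(x)\ge\epsilon t_i. \tag{7}$$

*The risk.* Let the data be iid. Changing one $\omega_Q$ alters only two class probabilities, and only on $Q$. Both are at least $cH$ there, and both change by at most $C\delta$. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$ divergence, we find that the two sample laws have divergence at most $Cn\delta^{\kappa+2}/H=C$.

The Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [10, Chapter 2] now applies. For $x$ in the core of $Q$, any classifier has $\hat f_n(x)\ne\omega_Q$ with probability at least $c$, on average over $\omega$. By (7), such an error costs at least $c\delta$. Summing over the marked cubes,
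$$\max_\omega\mathcal E(\hat f_n)\ge c\,\delta^{a}\times(\text{number of contests}). \tag{8}$$

*The assignment for Assumption 1.* Take $r=1$, $n_0=H^{-\kappa}$ and $n_1=\dots=n_k=H^{-1/k}$. Select $\lfloor H^{\alpha-\kappa}\rfloor$ cubes of generation $0$. Make each of their descendants in generation $k$ a contest, with two labels of its own. For a cube $Q$ of an earlier generation, let $S_Q$ consist of the labels of the contests inside $Q$. The number of contests is of order $H^{\alpha-\kappa-1}=H^{-b}$, so $C_1H^{-b}$ labels suffice.

Fix $j$ and suppose $\Delta_j(x)>0$. Then there is a first $i$ with $j\notin S_{Q_i}$, and $S_{Q_i}$ is nonempty. Let $E_i$ be the set of such $x\in A$. By (7), $\Delta_j\ge\epsilon t_i$ on $E_i$. Moreover:

* $E_0$ lies in the selected cubes, of total volume at most $CH^\alpha$;
* for $1\le i\le k$, $E_i$ lies in a single cube of generation $i-1$;
* $E_{k+1}$ lies in the marked cubes of a single contest.

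With (6), this gives $\mathbf P_X(E_i)\le Ct_i^\alpha$ for every $i$. Summing over the at most $k+2$ indices with $\epsilon t_i\le t$ verifies Assumption 1. The first claim now follows from (8).

For $H=1$, there is one contest, so two labels suffice. Nonzero differences $|\eta_j-\eta_l|$ on $A$ are then at least $c$ outside the marked cubes and at least $c\delta$ inside them. Both assumptions hold, which proves the second claim. ∎

### 7.3 Proof of Lemmas 3 and 6

Take a grid of side $\epsilon G^{1/\beta}$, with $\epsilon$ a small constant. Let $\mathcal Q$ be the set of its cubes that meet $A_G$. For $Q\in\mathcal Q$, let $\mathcal J_Q=\{j:\sup_Q\eta_j\ge G/4\}$.

Compare $\eta_j$ with a Taylor polynomial, and use the equivalence of norms on polynomials of bounded degree. This gives
$$\sup_Q\eta_j\le C\Big(\frac1{\operatorname{vol}Q}\int_Q\eta_j\,dx+\epsilon^\beta G\Big).$$
So each $j\in\mathcal J_Q$ has average at least $cG$ on $Q$. The averages sum to one, and therefore $|\mathcal J_Q|\le C/G$.

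If $x\in A_G\cap Q$ and $\Delta_j(x)\le G/4$, then both $j$ and $f^*(x)$ belong to $\mathcal J_Q$. Under Assumption $r$, it follows that
$$\sum_j\mathbf P_X\big(A_G\cap Q\cap\{0<\Delta_j\le t\}\big)\le C_0|\mathcal J_Q|^rt^\alpha. \tag{9}$$
Since $|\mathcal Q|\le CG^{-\kappa}$, this proves the first part of Lemma 6.

Now let $\beta\le2$, and let $3Q$ be the concentric cube with three times the side. By Proposition 1, on $3Q$ all class probabilities are at most $3G$, while those of $\mathcal J_Q$ are at least $G/16$. At any point, at most $16/G\le m/2$ classes reach $G/16$. Hence, at every point of $3Q$:

* at least $m/2$ labels $l$ satisfy $0<\Delta_l\le3G$;
* at least $|\mathcal J_Q|m/2$ pairs $(j,l)$ satisfy $0<\eta_j-\eta_l\le3G$.

The cubes $3Q$ have bounded overlap, and each has probability at least $cG^\kappa$. Summing Assumption 1 over the labels therefore gives $|\mathcal Q|\le CG^{\alpha-\kappa}$. Summing Assumption 2 over the pairs gives
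$$\sum_{Q\in\mathcal Q}|\mathcal J_Q|\le CmG^{\alpha-\kappa}. \tag{10}$$
Together with (9) and $|\mathcal J_Q|\le C/G$, these two bounds prove Lemma 3 and the second part of Lemma 6. ∎

### 7.4 Proof of Lemma 4

Since $K\delta^a\ge n^{-a/D}\ge1/n$, we may take $n$ large and ignore the complement of $\Omega_x$ at each $x$. The hypothesis on $G_0$ gives $B/\delta\le G_0^c\log^2(1/G_0)\le C$.

If $\hat f_n(x)=j$, then $\Delta_j(x)$ is at most $B$ plus the estimation errors of the classes $j$ and $f^*(x)$. So, when $\eta_{(1)}(x)\le G$ and $G\ge G_0$, Lemma 1(a) gives
$$\Pr(\Omega_x,\ \hat f_n(x)=j)\le C\exp\big(-c(\Delta_j(x)-B)/\sigma(G)\big). \tag{11}$$
By Lemma 1(b) and (5), the loss at such a point is at most $G/4$ on $\Omega_x$.

We also use the following fact, obtained by splitting the integral into intervals of length $s$. If a measure $\nu$ satisfies $\nu((0,t])\le K't^\alpha$ for all $t>0$, then for $z\ge0$,
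$$\int_{t>z}te^{-ct/s}\,d\nu(t)\le CK's^ae^{-cz/(2s)}. \tag{12}$$
Below, $G$ ranges over the numbers $2^iH$ with $i\in\mathbb Z$.

*Points with $\eta_{(1)}>32H$.* Here $B\le C\sigma(G)$. By (11) and (12), the set $A_G$ contributes at most
$$CK(H/G)^\theta\sigma(G)^a=CK\delta^a(H/G)^{\theta-a/D}.$$
Since $\theta>a/D$, the sum over $G\ge64H$ is at most $CK\delta^a$.

*Points with $\eta_{(1)}\le32H$, under (i).* Apply (11) with $G=32H$, and then (12) with $K'=CK$. The contribution is at most $CK\delta^a$.

*Points with $\eta_{(1)}\le32H$, under (ii).* Now $G_0\le n^{-\epsilon_0}$, so $2B\le\delta$ for large $n$. Where $\eta_{(1)}\le32G_0$, Lemma 1(b) makes all errors smaller than $B/2$, so the loss there is at most $\delta$. Losses above $\delta$ therefore occur only on sets $A_G$ with $32G_0\le G\le32H$. By (11) and (12), they contribute at most
$$CK\delta^a\sum_{G\le32H}(H/G)^{\theta-a/D}\exp\big(-c(H/G)^{1/D}\big)\le CK\delta^a.$$
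Finally, if $\eta_{(1)}<2/m$ and $\Delta_1=0$, the bonus makes label $1$ win, and the loss is zero. So losses in $(0,\delta]$ occur only on $W$. They contribute at most $\delta\,\mathbf P_X(W)\le CK\delta^a$. ∎

### 7.5 Proof of Lemma 5

We use the construction of Section 7.2 with $r=2$. By Bertrand's postulate, choose primes $q\ge2k$ and $p\ge H^{1-\gamma}$ with $q\asymp H^{-1/k}$ and $p\asymp H^{1-\gamma}$. Put $J=q^k\asymp1/H$. Since $\gamma>1$, there is a constant integer $k'$ with $p^{k'}\ge J$.

Take $n_1=\dots=n_k=q^2$ and $n_0=\max\{p^2,H^{-\kappa}\}$. We have $n_0\asymp H^{-\kappa}$ because $\gamma\le D/2$.

*Generation $0$.* Choose $J$ distinct polynomials over $\mathbb F_p$ with degree at most $k'$ and zero constant term. Adding all constants gives $pJ$ polynomials, which we regard as labels. Index $p^2$ cubes by the points $(s,y)\in\mathbb F_p^2$, and give the cube $(s,y)$ the labels $P$ with $P(s)=y$. Each cube gets exactly $J$ labels, each label lies in $p$ cubes, and two labels share at most $k'$ cubes.

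Use $\lfloor\min\{m/(pJ),\,n_0/p^2\}\rfloor$ copies of this system, with disjoint labels and disjoint cubes. There is at least one copy when $m\ge C_2H^{-\gamma}$. Unused cubes, here and below, get the empty set.

*Generations $1$ to $k$.* Within each used cube of generation $0$, identify its $J$ labels with the polynomials of degree less than $k$ over $\mathbb F_q$. For $1\le i<k$, index descendants of generation $i$ by the sequences $(s_1,y_1),\dots,(s_i,y_i)$ in $\mathbb F_q^2$ with distinct $s_1,\dots,s_i$. A child's sequence extends its parent's. Each such cube gets the $q^{k-i}$ polynomials that pass through its points.

A used cube of generation $k-1$ thus has $q$ labels. Make $\binom q2$ of its children contests, one for each pair of these labels.

Each used cube of generation $0$ contains at least $cq^{2k}=cJ^2$ contests. The total number of contests is therefore at least
$$c\min\{mpJ,\ n_0J^2\}\asymp\min\{mH^{-\gamma},H^{-D}\}.$$

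*The margin.* Two distinct polynomials of degree less than $k$ agree at fewer than $k$ points. So two labels share at most $k'k^k$ cubes in any generation.

Fix $j\ne l$. If $\eta_j(x)\ne\eta_l(x)$ with $x\in A$, there is a first $i$ for which $S_{Q_i}$ contains exactly one of $j,l$. Let $E_i$ be the set of such $x$. By (7), $|\eta_j-\eta_l|\ge\epsilon t_i$ on $E_i$. Moreover:

* $E_0$ has volume at most $2pv_0\le CH^{\kappa+1-\gamma}\le CH^\alpha$, because $\gamma\le b$;
* for $1\le i\le k$, $E_i$ lies in the at most $k'k^k$ cubes of generation $i-1$ that carry both labels;
* $E_{k+1}$ lies in the marked cubes of at most $k'k^k$ contests.

With (6), we get $\mathbf P_X(E_i)\le Ct_i^\alpha$ for every $i$. Assumption 2 follows by summation as before, and (8) completes the proof. ∎

### 7.6 Proof of Lemma 7

We may assume that $H$ is small. Recall that $\delta^\alpha=H^D$. Put $f_j=\eta_j-\eta_1$ and $\tau=H^{a/\alpha}\ge\delta$. By Assumption 2, the set where $0<|f_j|\le4\tau$ for some $j$ has probability at most $CmH^a$, so we discard it.

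At each remaining point of $W$, some pair satisfies $0<|f_j-f_l|\le\delta$. One of $f_j,f_l$ is nonzero and hence exceeds $4\tau$ in absolute value. It follows that $|f_j|,|f_l|>\tau$ and $\eta_{(1)}>4\delta$.

*Levels $G=2^iH$ with $32/m\le G\le32H$ and $G>4\delta$.* By (9) and (10),
$$\mathbf P_X(W\cap A_G)\le C\sum_{Q}\min\{G^\kappa,|\mathcal J_Q|^2\delta^\alpha\}\le CG^{\kappa/2}\delta^{\alpha/2}\sum_Q|\mathcal J_Q|\le CmG^{\alpha-\kappa/2}H^{D/2}.$$
Since $\alpha>\kappa/2$, these bounds sum to at most $CmH^a$.

*Points with $\eta_{(1)}\le32/m\le32H^b$.* Define the local scale
$$\rho_j=|f_j|+\|\nabla f_j\|^{\beta/(\beta-1)},$$
omitting the second term if $\beta\le1$. For $\beta>1$, apply the Taylor bound and nonnegativity in the direction $-\nabla\eta_j$ to get $\|\nabla\eta_j\|^{\beta/(\beta-1)}\le C\eta_j$. Thus $\rho_j\le CH^b$ at the points under consideration.

For dyadic $\rho$, consider the dyadic cubes whose side is within a factor two of $\epsilon\rho^{1/\beta}$, with $\epsilon$ a small constant. Call $(j,Q)$ an *incidence at scale $\rho$* if $\rho/2<\rho_j\le\rho$ somewhere on $Q\cap A$.

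For such an incidence, $f_j$ varies on $3Q$ by a small multiple of $\rho$. If $\beta>1$, its gradient varies there by a small multiple of $\rho^{1-1/\beta}$. So either $f_j$ or its gradient has no zero on $3Q$, and $0<|f_j|\le2\rho$ almost everywhere on $3Q$. By Assumption 2, the number of incidences at scale $\rho$ is at most $Cm\rho^{-\zeta}$, where $\zeta=\kappa-\alpha=b-1$.

Order the pair at each point so that $\rho_j\ge\rho_l$. Classify the points by the corresponding dyadic scales $\rho\ge\rho'$. These lie between $\tau$ and $CH^b$, so there are $O(\log^2(1/H))$ classes. Fix one of them.

For a cube $Q$ at scale $\rho$, let $I_Q$ be its number of incidences. Let $I'_Q$ be the number of incidences at scale $\rho'$ inside $Q$. Suppose each pair of incidences accounts for probability at most $w$. By the Cauchy–Schwarz inequality, the class has probability at most
$$C\sum_Q\min\{\rho^\kappa,I_QI'_Qw\}\le C(\rho^\kappa w)^{1/2}\sum_Q(I_QI'_Q)^{1/2}\le Cm\sqrt{F},\qquad F=\rho^\alpha(\rho')^{-\zeta}w.$$
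Assumption 2 always allows $w=C_0\delta^\alpha$. Note also that $\rho^\alpha\delta^\alpha\le CH^{b\alpha+D}=CH^{2a+\zeta a}$. There are three cases.

1. If $\alpha>1$, then $\rho'\ge\tau$ gives $F\le CH^{2a+\zeta a(1-1/\alpha)}$.

2. If $\rho'>\rho/8$, then $F\le C\rho^{\alpha-\zeta}\delta^\alpha\le CH^{2a+\zeta(a-b)}$. Here $a-b=\alpha-\zeta>0$.

3. Suppose $\alpha\le1$ and $\rho'\le\rho/8$. At a point of the class, $|f_j|\le\rho'+\delta\le\rho/4$. So $\beta>1$ and $\|\nabla f_j\|\ge(\rho/4)^{1-1/\beta}$, while $\|\nabla f_l\|\le(\rho/8)^{1-1/\beta}$. Hence some directional derivative of $f_j-f_l$ is at least $c\rho^{1-1/\beta}$ throughout the smaller cube. Integrating along that direction, we may take $w=C(\rho')^{\kappa-1}\delta\le C(\rho')^\zeta\delta^\alpha$. Thus $F\le CH^{2a+\zeta a}$.

In every case $F\le CH^{2a+c}$. The factor $H^{c/2}$ absorbs the number of classes, so the total probability is at most $CmH^a$. ∎

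## References

1. Audibert, J.-Y., Tsybakov, A.B.: Fast learning rates for plug-in classifiers. Ann. Statist. 35 (2007) 608–633
2. Bastani, H., Bayati, M.: Online decision making with high-dimensional covariates. Oper. Res. 68 (2020) 276–294
3. Bos, T., Schmidt-Hieber, J.: Convergence rates of deep ReLU networks for multiclass classification. arXiv:2108.00969 (2021)
4. Dinh, V., Ho, L.S.T., Cuong, N.V., Nguyen, D., Nguyen, B.T.: Learning from non-iid data: Fast rates for the one-vs-all multiclass plug-in classifiers. arXiv:1408.2714 (2014)
5. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory 10 (1964) 363–377
6. Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. System Sci. 49 (1994) 149–167
7. Patschkowski, T., Rohde, A.: Adaptation to lowest density regions with application to support recovery. Ann. Statist. 44 (2016) 255–287
8. Puchkin, N., Spokoiny, V.: An adaptive multiclass nearest neighbor classifier. arXiv:1804.02756 (2018)
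9. Ray, K., Schmidt-Hieber, J.: A regularity class for the roots of nonnegative functions. Ann. Mat. Pura Appl. 196 (2017) 2091–2103
10. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
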